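\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,geometry,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Poi}{\operatorname{Poisson}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax Network Estimation Beyond the Saturation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that events at the nodes of a network excite further events, and that large counts are clipped before they are fed back. Mark, Raskutti and Willett showed that a network of this kind with $s$ edges can be estimated from $T$ time steps with squared error about $s/(\kappa^2T)$, where $\kappa$ is essentially the probability that a maximally excited node is not clipped. This constant is doubly exponentially small in the clipping threshold, and its collapse was proposed as a phase transition for learning. This paper determines the cost of saturation in the first-order model. Specifically, we (1) give a convex estimator with error about $s/N$, where $N=1+\min\{T,e^V/s\}+\kappa T$ and $V$ is an explicit energy barrier; (2) construct networks on which no estimator does better, outside an explicit strip of parameters; and (3) show that in part of this strip the rate $s/T$ holds for all $T$, although $\kappa$ is exponentially small. The bounds are non-asymptotic, and they match up to a logarithm and factors polynomial in the scale parameters of the model. When the barrier is present and the bounds match, the minimax error first decays like $s/T$, then stays at $s^2e^{-V}$ while $T$ grows by a factor $1/\kappa$, and finally decays like $s/(\kappa T)$.
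\end{abstract}

\section{Introduction}

Spike trains, crime reports and social media posts are often modeled as counts whose log-rates depend linearly on earlier counts in a network. Excitatory edges make such models explode. Mark, Raskutti and Willett \cite{MRW} restore stability by clipping each count at a threshold $U$ before it acts on other nodes. Clipping has a statistical price, because two nodes that are always clipped have indistinguishable effects on the rest of the network.

Let $M$ be the number of nodes, $s$ the number of edges and $T$ the number of time steps, and let $R_{\min}$ and $R_{\max}$ be the extreme Poisson rates. Theorem 4.4 of \cite{MRW} bounds the error in the influence matrix $A^*$ by
\begin{equation}\label{eq:old}
\|\widehat A-A^*\|_F^2\le C\,\frac{R_{\max}^2}{R_{\min}^2\min(R_{\min}/2,\kappa)^2}\,\frac{s\log^6(MT)}{T},
\end{equation}
where $\kappa\asymp\Prob(\Poi(R_{\max})<U)$ when $R_{\max}\ge U$. Every factor here is polynomial in the rates except $\kappa$, which is roughly $e^{-R_{\max}}$ once $R_{\max}\gg U$. Supported by simulations, \cite{MRW} interprets the collapse of $\kappa$ at $R_{\max}\approx U$ as a phase transition. It suggests that the bound is fairly tight for networks with strong feedback, but gives no lower bound.

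This paper asks how the best possible error depends on $\kappa$. The answer involves a second quantity. Saturation is harmless until the network reaches it, and to get there the network may have to cross an energy barrier. We compute the barrier in closed form and find networks that cross it as fast as any can.

\subsection{Relationship to Prior Work}

The closest result is \eqref{eq:old}, which extended the analysis of inhibitory networks in \cite{HRW}. Later work treats Bernoulli processes with long memory \cite{Pandit}, and shows that an observation time of order $\log M$ is necessary and sufficient for recovering weakly coupled linear Hawkes networks \cite{Link}. Those settings have no runaway counts. We know of no earlier lower bound that captures the dependence on $\kappa$.

Runaway excitation has been studied as a dynamical phenomenon. Gerhard, Deger and Truccolo \cite{GDT} use a mean-field approximation to classify point process models as stable, fragile or divergent, and our three regimes parallel theirs. Metastability is proved for a mean-field neuron model in \cite{LM}. In contrast, a minimax analysis needs escape bounds that hold for every connectivity matrix.

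Several of our tools are borrowed. Data-driven Lasso weights for point processes appear in \cite{HRR}. The symmetry behind our formula for the barrier is that of Besag's auto-Poisson model \cite{Besag}, whose clipped version is studied in \cite{KC}. Our Lyapunov function is suggested by Siegmund duality \cite{Siegmund}. Building reliable gates from bundles of noisy units goes back to von Neumann \cite{vN}.

\subsection{Main Contributions}

We study the first-order model, for which the phase diagrams in \cite{MRW} are drawn.
\begin{itemize}
\item Theorem \ref{thm:upper} replaces $\kappa^2T$ in \eqref{eq:old} by $N=1+\min\{T,e^V/s\}+\kappa T$, at the price of polynomial factors and with no minimum sample size. Polynomially many observations can therefore suffice where \eqref{eq:old} needs exponentially many.
\item Theorem \ref{thm:lower} gives a matching lower bound outside an explicit strip of parameters. In particular, $\kappa^{-2}$ can be improved to $\kappa^{-1}$ and to no smaller power of $1/\kappa$.
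\item Theorem \ref{thm:gap} shows that some strip must be excluded. Just beyond the boundary $R_{\max}=U$, no network of any size is likely to be saturated at any time. Theorem \ref{thm:scaling} shows that the width of our strip is asymptotically sharp near the critical excitation level.
\end{itemize}

\subsection{Notation}

For a vector $b$, we write $\|b\|_{1+}=\sum_j\max(b_j,0)$ and $\|b\|_{1-}=\sum_j\max(-b_j,0)$. Row $m$ of a matrix $A$ is $A_{m\cdot}$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\Phi$ is the standard normal distribution function. We put
\[
\chi(u)=e^u-1-u,\qquad h(k,\mu)=k\log(k/\mu)-k+\mu .
\]

\section{Model Formulation}

Fix an offset $\nu\in\mathbb R$, an integer threshold $U\ge1$, and bounds $a=a_{\max}>0$ and $a_{\min}\ge0$, all known. The process starts from the empty history $X_0=0$. Given the history $\X_t$, the next counts are independent, with
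\begin{equation}\label{eq:model}
X_{t+1,m}\sim\Poi\big(\exp(\nu+A^*_{m\cdot}Y_t)\big),\qquad Y_{t,j}=\min(X_{t,j},U).
\end{equation}
This is the ARMA$(1,1)$ model of \cite{MRW} with memory parameter $\alpha=0$ and a common offset. We observe $X_1,\dots,X_{T+1}$.

For $1\le s\le M$, let $\mathcal A_s$ be the set of $M\times M$ matrices with at most $s$ nonzero entries whose rows lie in
\[
\mathcal B=\{b:\|b\|_{1+}\le a,\ \|b\|_{1-}\le a_{\min}\}.
\]
The \emph{minimax error} $\mathcal E$ is the infimum of all $r$ for which some estimator satisfies $\Prob(\|\widehat A-A^*\|_F^2>r)\le1/4$ for every $A^*\in\mathcal A_s$.

Define
\[
R=R_{\max}=e^{\nu+aU},\qquad R_{\min}=e^{\nu-a_{\min}U},\qquad \Lambda=\max\{2,\,U,\,R,\,1/R_{\min},\,1/a\}.
\]
We determine $\mathcal E$ up to powers of $\Lambda$ and a logarithm. All rates lie in $[1/\Lambda,\Lambda]$, and
\begin{equation}\label{eq:scale}
(a+a_{\min})U=\log(R/R_{\min})\le2\log\Lambda\le\Lambda .
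\end{equation}

\subsection{Saturation}

Let $q(\mu)=\Prob(\Poi(\mu)<U)$ and $\kappa=q(R)$. The constant in \cite{MRW} is $\kappa(1-\kappa)$, which is within a factor two of ours when $R\ge U$. The function $q$ is decreasing. Comparing Poisson masses, and using Stirling's formula and the Chernoff bound, gives
\begin{gather}
\kappa\ge e^{-R},\qquad q(\mu)\le e^{R-\mu}\kappa\quad(\mu\le R),\label{eq:q1}\\
\frac{e^{-u-U\chi(u)}}{e\sqrt U}\le q(Ue^u)\le e^{-U\chi(u)}\quad(u\ge0).\label{eq:q2}
\end{gather}

Let $f(x)=e^{\nu+ax}$ and $\pi_{mj}=\max(A^*_{mj},0)/a$. Then $\sum_j\pi_{mj}\le1$, and
\begin{equation}\label{eq:dom}
\E[X_{t+1,m}\mid\X_t]\le f\Big(\sum_j\pi_{mj}Y_{t,j}\Big).
\end{equation}
Two numbers describe the position of $f$ relative to the diagonal:
\[
\gamma=-\log(ae^{\nu+1}),\qquad \delta=\log(R/U).
\]
Indeed $\min_x(f(x)-x)=-\gamma/a$ and $f(U)=Ue^\delta$. There are three regimes.
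\begin{itemize}
\item \emph{Unsaturated:} $R\le U$.
\item \emph{Runaway:} $R>U$, and $f(x)\ge x$ on $[0,U]$.
\item \emph{Bistable:} $R>U$, and $f(x)<x$ somewhere in $[0,U]$. Then $\gamma>0$, and $f$ has two fixed points $0<x_-<1/a<x_+<U$.
\end{itemize}
In the bistable regime we define the \emph{barrier}
\begin{equation}\label{eq:V}
V=(x_+-x_-)\big(a(x_++x_-)-2\big),
\end{equation}
and in the other two we set $V=0$. To interpret $V$, consider the potential
\begin{equation}\label{eq:H}
H(x)=x\log x-x-\nu x-f(x),\qquad H'(x)=\log\frac{x}{f(x)}+a\big(x-f(x)\big).
\end{equation}
It increases on $[x_-,x_+]$ and decreases elsewhere. At a fixed point $H(x)=ax^2-2x$, so $V=H(x_+)-H(x_-)$ and $0<V\le aU^2\le\Lambda^2$.

\subsection{Regularized optimization formulation}

Let $n_j=\#\{1\le t\le T:X_{t,j}<U\}$ be the number of unclipped observations of node $j$, and put $n_0=T$. For $0<\eta\le1/8$, set
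\[
L=\log(2MT/\eta),\qquad w_j=\sqrt{L(n_j+L)},\qquad K=C_0\Lambda^2,
\]
where $C_0$ is a sufficiently large absolute constant. We estimate row $m$ by
\begin{equation}\label{eq:est}
\widehat A_{m\cdot}\in\operatorname*{arg\,min}_{b\in\mathcal B}\ \sum_{t=1}^T\Big(e^{\nu+b^\top Y_t}-X_{t+1,m}\,b^\top Y_t\Big)+Kw_0|\one^\top b|+5K\sum_{j=1}^Mw_j|b_j|.
\end{equation}
This program is convex and does not use $s$. The row sum has its own penalty because it is the only feature of a row that remains visible when every node is clipped.

\section{Statistical learning bounds}

Define the effective sample size
\[
N=1+\min\{T,\ e^V/s\}+\kappa T .
\]
The second term counts observations made before the network saturates. The third counts the rare drops below the threshold that occur afterwards.

\subsection{Assumption}

The upper bound needs no assumption. In the bistable regime, the lower bound needs the following one.

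\begin{assumption}[Saturation Margin]\label{as:margin}
$\delta\ge\gamma+3a\sqrt U$.
\end{assumption}

Informally, a saturated node can give up $\delta/a$ of its input and keep its rate above $U$, while a quiet node needs an extra input of $\gamma/a$ to lose its low fixed point. When $\delta>\gamma$, saturation can therefore spread. The term $3a\sqrt U$ allows for Poisson fluctuations.

\subsection{General results}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $A^*\in\mathcal A_s$ and $T\ge1$, with probability at least $1-2\eta$ the estimator \eqref{eq:est} satisfies
\[
\|\widehat A-A^*\|_F^2\le\frac{\Lambda^C\,sL}{1+\min\{T,\eta e^V/s\}+\kappa T}.
\]
In particular, $\mathcal E\le\Lambda^C s\log(2MT)/N$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C_1$ with the following property. Suppose that either
\begin{enumerate}
\item[(a)] the regime is unsaturated or runaway, and $s\ge4$; or
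\item[(b)] the regime is bistable, Assumption \ref{as:margin} holds, and $s\ge\Lambda^{C_1}$.
\end{enumerate}
Then $\mathcal E\ge\Lambda^{-C}s/N$ for every $T\ge1$. The bound holds even if $A^*$ is known to be nonnegative and its support is known.
\end{theorem}

In case (b) with $s\le e^V$, the two theorems give, up to the stated factors,
\[
\mathcal E\approx
\begin{cases}
s/T, & T\le e^V/s,\\
s^2e^{-V}, & e^V/s\le T\le e^V/(s\kappa),\\
s/(\kappa T), & T\ge e^V/(s\kappa).
\end{cases}
\]
On the plateau, more data do not help, and the error is quadratic in the number of edges. The first phase disappears when $s\ge e^V$.

The next result concerns the strip where Assumption \ref{as:margin} fails. Let
\[
\rho(k,x)=\sign(k-f(x))\sqrt{2h(k,f(x))}.
\]

\begin{theorem}[No saturation near the boundary]\label{thm:gap}
In the bistable regime, suppose that for some integer $1\le y<U$,
\[
\varrho:=\min\big\{\rho(U-1,U)+\rho(y,y),\ \ \rho(U-1,y)+\rho(y,U)\big\}>0.
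\]
Then $\Prob(X_{t,m}\ge U)\le\Phi(-\varrho/2)$ for every matrix with rows in $\mathcal B$ and all $M,t,m$. Moreover, for every $A^*\in\mathcal A_s$ and $T\ge1$, the estimator \eqref{eq:est} satisfies
\[
\|\widehat A-A^*\|_F^2\le\Lambda^CsL/T
\]
with probability at least $1-\eta-se^{-\varrho^2/8}$.
\end{theorem}

\subsection{Counting unclipped observations}

Theorem \ref{thm:upper} rests on two lemmas. Put $p_{t,j}=\Prob(X_{t,j}<U\mid\X_{t-1})$ and $\bar n_j=\sum_{t=1}^Tp_{t,j}$.

\begin{lemma}\label{lem:oracle}
For every $A^*\in\mathcal A_s$, with probability at least $1-\eta$,
\[
\|\widehat A-A^*\|_F^2\le\frac{C\Lambda^8sL}{L+\min_{1\le j\le M}(n_j+\bar n_j)}.
\]
\end{lemma}

\begin{lemma}\label{lem:barrier}
In the bistable regime, let $\tau_+$ be the first time at which a node with an outgoing edge has a count of at least $x_+$. Then $\Prob(\tau_+\le t)\le\Lambda^Cste^{-V}$ for every $A^*\in\mathcal A_s$ and $t\ge0$.
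\end{lemma}

Theorem \ref{thm:lower} rests on two converses. A \emph{seed} is a node whose only incoming edge is a self-loop of weight $a$.

\begin{lemma}\label{lem:seed}
If $R>U$, there is an integer $1\le k_0\le\Lambda^C$ such that a seed, started in any state, has a count of at least $U$ after exactly $k_0$ steps with probability at least $\theta:=\Lambda^{-C}e^{-V}$.
\end{lemma}

\begin{lemma}\label{lem:network}
Under the hypotheses of Theorem \ref{thm:lower}, there is a nonnegative network with row sums at most $a$, at most $s/2$ nodes and at most $s/2$ edges, in which two nodes satisfy $\E(n_1+n_2)\le\Lambda^CN$.
\end{lemma}

\paragraph{Proof Overview}
\begin{itemize}
\item For Lemma \ref{lem:oracle}, both the noise and the fluctuation of the Gram matrix in coordinate $j$ scale with $\sqrt{n_j}$. The weighted penalty absorbs both.
\item For Lemma \ref{lem:barrier}, a Gamma integral gives an explicit Lyapunov function for a seed. This function is convex up to the top of the barrier, so Jensen's inequality transfers the bound to every network.
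\item Lemma \ref{lem:seed} follows by reversing paths that descend from the top of the barrier.
\item For Lemma \ref{lem:network}, we connect about $s$ seeds through a tree of OR gates to a latch. The first seed to cross the barrier switches the latch on, and the latch keeps two output nodes clipped.
\item For Theorem \ref{thm:gap}, we show that two copies of a network driven by nearly opposite noise are never clipped at the same node and time. Gaussian isoperimetry turns this into a tail bound.
\end{itemize}

\section{Examples}

\paragraph{Example 1: Large counts}
Fix $\gamma>0$, and let $w_-<1<w_+$ solve $w-1-\log w=\gamma$. Fix $u>w_+$ and $\tau,\sigma>0$, and let $n\to\infty$ with
\[
a=\frac1n,\quad e^\nu=ne^{-1-\gamma},\quad U=\lfloor un\rfloor,\quad T=\lceil e^{\tau n}\rceil,\quad s=M=\lceil e^{\sigma n}\rceil,
\]
and $a_{\min}=O(1/n)$. For large $n$ the regime is bistable, $\Lambda=O(n)$, and $\delta\to\bar\delta:=u-1-\log u-\gamma>0$. By \eqref{eq:V} and \eqref{eq:q2},
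\[
V=nv,\qquad\kappa=e^{-n(I+o(1))},\qquad v:=(w_+-w_-)(w_++w_--2),\qquad I:=u\chi(\bar\delta).
\]
Powers of $\Lambda$ are negligible on this scale, so we obtain exact exponents.

\begin{theorem}[Learning rates for large counts]\label{thm:scaling}
\leavevmode
\begin{enumerate}
\item[(a)] If $\bar\delta>\gamma$, then
\[
\lim_{n\to\infty}\frac1n\log\frac{s}{\mathcal E}=\max\{0,\ \min(\tau,v-\sigma),\ \tau-I\}.
\]
\item[(b)] There is $\delta_0(\gamma)>0$, with $\delta_0(\gamma)/\gamma\to1$ as $\gamma\to0$, such that the following holds. If $\bar\delta<\delta_0(\gamma)$ and $\sigma$ is small enough in terms of $\gamma$ and $u$, then the limit equals $\tau$ for every $\tau>0$.
\end{enumerate}
\end{theorem}

The bound \eqref{eq:old} gives the exponent $\tau-2I$ in both cases. It places the transition at $\bar\delta=0$, whereas for small $\sigma$ the minimax exponent does not change there. The change occurs between $\delta_0(\gamma)$ and $\gamma$. In particular, the coefficient of $\gamma$ in Assumption \ref{as:margin} cannot be reduced.

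\paragraph{Example 2: Zero offset}
The simulations in \cite{MRW} take $\nu=0$, so that $\gamma>0$ exactly when $a<1/e$.

For fixed $a>1/e$ and fixed $a_{\min}$, the regime is runaway. As $U\to\infty$, we have $\Lambda=e^{O(U)}$ and $\log(1/\kappa)\sim e^{aU}$. Already for $s=M=4$, the smallest $T$ with $\mathcal E\le e^{-U^2}$ therefore satisfies $\log T\sim e^{aU}$. A doubly exponential dependence on the threshold is unavoidable.

For $a<1/e$ the barrier grows quickly. If $U>x_+$, then $V\approx1.2$, $9.2$ and $58.5$ at $a=0.3$, $0.2$ and $0.1$, independently of $U$. Now let $a\to0$ with $a_{\min}=O(a)$ and $U=\lceil\beta a^{-1}\log(1/a)\rceil$, for a fixed $\beta>2$. Assumption \ref{as:margin} holds for small $a$, and
\[
\Lambda=a^{-O(1)},\qquad V\sim a^{-1}\log^2(1/a),\qquad\log(1/\kappa)\sim a^{-\beta}.
\]
The bound \eqref{eq:old} is informative only when $\log T\ge(2+o(1))a^{-\beta}$. If $M$ is polynomial in $1/a$, Theorem \ref{thm:upper} reaches any polynomially small error with $T$ polynomial in $1/a$.

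\section{Conclusion}

The difficulty of learning a saturated network is governed by two rare events: entering saturation and dropping below the threshold again. The constant $\kappa$ describes only the second. Accounting for both gives matching bounds, a plateau in the minimax error, and a phase boundary that lies strictly beyond the collapse of $\kappa$.

We have not determined the rate in the part of the bistable regime covered by neither Theorem \ref{thm:lower} nor Theorem \ref{thm:gap}, and we have not treated memory $\alpha>0$. The powers of $\Lambda$ are not optimized, so the theorems do not give numerical predictions at thresholds as small as $U=6$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

Every rate is at most $R$, so $\bar n_j\ge\kappa T$. If $V=0$, the result follows from Lemma \ref{lem:oracle}.

In the bistable regime, Lemma \ref{lem:barrier} gives $\tau_+>\eta e^V/(\Lambda^Cs)$ with probability at least $1-\eta$. By \eqref{eq:dom}, all rates at times $t\le\tau_+$ are at most $f(x_+)<U$. Hence \eqref{eq:q2} gives $\bar n_j\ge\min(T,\tau_+)/(e\sqrt U)$ for all $j$. Lemma \ref{lem:oracle} now gives the first claim, and $\eta=1/8$ gives the second. \qed

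\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:assouad}

We use Assouad's method \cite{Tsybakov}. Take a network of the size described in Lemma \ref{lem:network}, with $\E(n_1+n_2)\le N_0$ and $N_0\ge1$. We show that $\mathcal E\ge\Lambda^{-C}s/N_0$.

Add $d=\lfloor s/4\rfloor$ nodes without outgoing edges. For $\omega\in\{\pm1\}^d$, give the $i$th added node the weights
\[
\tfrac a2(1+\omega_i\varepsilon),\qquad\tfrac a2(1-\omega_i\varepsilon),\qquad\varepsilon^2=\frac1{25\Lambda^3N_0},
\]
on nodes $1$ and $2$. Leave the remaining nodes isolated. All these matrices lie in $\mathcal A_s$, are nonnegative, and have the same support.

Flipping $\omega_i$ changes only the log-rate of the $i$th added node, by $\pm a\varepsilon(Y_{t,1}-Y_{t,2})$. This change vanishes when both nodes are clipped. The Kullback--Leibler divergence between Poisson laws with log-rates $z,z'\le\log R$ is at most $R(z-z')^2/2$. By the chain rule and \eqref{eq:scale}, the divergence between the two laws of the data is at most $R(aU\varepsilon)^2N_0/2\le1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

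Draw $\omega$ uniformly. Given an estimator, decode each $\omega_i$ by choosing the nearer of the two candidate rows. Each sign is wrong with probability at least $0.45$. Hence at least $d/4$ signs are wrong with probability at least $(0.45-0.25)/0.75>1/4$. Each wrong sign contributes at least $a^2\varepsilon^2/2$ to the squared error. Thus $\mathcal E\ge da^2\varepsilon^2/8\ge\Lambda^{-C}s/N_0$. Lemma \ref{lem:network} allows $N_0=\Lambda^CN$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

\paragraph{Step 1: Concavity.}
Let $F$ be smooth with $F''>0$ and minimum value $F(z_0)=0$. The signed root $S(z)=\sign(z-z_0)\sqrt{2F(z)}$ is continuously differentiable, and for $z\ne z_0$,
\[
S''=\frac{2FF''-(F')^2}{S^3}.
\]
The numerator vanishes at $z_0$ and has derivative $2FF'''$. So $S$ is concave if $F'''<0$, and convex if $F'''>0$. The third derivative of $h(k,f(x))$ is $-1/k^2$ in $k$ and $a^3f(x)$ in $x$. As a function of $k$, $\rho$ is the signed root, and as a function of $x$ it is minus the signed root. Hence $\rho$ is concave in each variable separately.

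\paragraph{Step 2: Two copies.}
Generate the process from independent standard normal variables $G_{t,m}$. When the rate is $\mu$, let $X_{t,m}$ be the least $k$ with $\Prob(\Poi(\mu)\le k)\ge\Phi(G_{t,m})$. By Theorem \ref{thm:SZ}, for integers $k\ge1$,
\begin{equation}\label{eq:quantile}
\mu\le f(x)\ \text{ and }\ X_{t,m}\ge k+1\quad\Longrightarrow\quad G_{t,m}>\rho(k,x).
\end{equation}
Let $Y,Y'$ be generated by two arrays with $G_{t,m}+G'_{t,m}\le\varrho$ for all $t,m$. Put $c=U+y$. We claim that $Y_{t,m}+Y'_{t,m}\le c$ for all $t,m$.

The claim holds at time $0$. Suppose it holds at time $t-1$, and fix $m$. The arguments $x,x'$ of $f$ in \eqref{eq:dom} satisfy $x,x'\le U$ and $x+x'\le c$. Increase them until $x+x'=c$ with $x,x'\in[y,U]$.

If $Y_{t,m}+Y'_{t,m}>c$, set $k=Y_{t,m}-1$ and $k'=c-1-k$. Then $k,k'\in[y,U-1]$ and $Y'_{t,m}\ge k'+1$. By \eqref{eq:quantile},
\[
G_{t,m}+G'_{t,m}>\rho(k,x)+\rho(c-1-k,\,c-x).
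\]
The right side is separately concave on $[y,U-1]\times[y,U]$, so its minimum is attained at a corner. The smallest corner value is $\varrho$. This contradiction proves the claim.

\paragraph{Step 3: Isoperimetry.}
Fix $t,m$, and let $E\subset\mathbb R^{tM}$ be the set of arrays for which $X_{t,m}\ge U$. Since $c<2U$, Step 2 shows that $\|G+G'\|_2>\varrho$ whenever $G,G'\in E$. The open $\varrho/2$-neighborhoods of $E$ and $-E$ are therefore disjoint. They have equal Gaussian measure, which is thus at most $1/2$. Theorem \ref{thm:iso} gives $\Prob(E)\le\Phi(-\varrho/2)\le\frac12e^{-\varrho^2/8}$.

By Markov's inequality, $\Prob(n_j<T/2)\le e^{-\varrho^2/8}$. Take a union bound over the at most $s$ nodes with a nonzero row. Every other node has rate $f(0)<U$, so $\bar n_j\ge T/(e\sqrt U)$. Lemma \ref{lem:oracle} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:oracle}}

\paragraph{Step 1: Deviation bounds.}
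Let $\epsilon_{t,m}=X_{t+1,m}-\E[X_{t+1,m}\mid\X_t]$ and $\xi_{t,jk}=Y_{t,j}Y_{t,k}-\E[Y_{t,j}Y_{t,k}\mid\X_{t-1}]$. We apply Lemma \ref{lem:mart} with $x=4L$ to the following pairs:
\[
\begin{array}{c|cccc}
Z_t&\mathbb I_{\{X_{t,j}<U\}}-p_{t,j}&\dfrac{\xi_{t,jk}}{2U^2}&\dfrac{\epsilon_{t,m}(U-Y_{t,j})}{U\Lambda}&\dfrac{\epsilon_{t,m}}{\Lambda}\\[10pt]\hline
\rule{0pt}{14pt}v_t&p_{t,j}&(p_{t,j}+p_{t,k})/4&\mathbb I_{\{X_{t,j}<U\}}&1
\end{array}
\]
The filtration is $(\X_t)$ for the first two and $(\X_{t+1})$ for the last two. The moment condition follows from $e^z\le1+z+z^2$ for $|z|\le1$ and the Poisson moment generating function. For the second pair, we also use that $1-Y_{t,j}Y_{t,k}/U^2$ lies in $[0,1]$ and vanishes when both nodes are clipped.

There are at most $4M^2$ sequences, so all the bounds hold with probability at least $1-\eta$. We work on this event. The first bound reads $|n_j-\bar n_j|\le C\sqrt{L(L+\bar n_j)}$. It implies that $L+n_j$ and $L+\bar n_j$ are within an absolute constant factor of each other. For large $C_0$, the other bounds give
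\begin{equation}\label{eq:dev}
\begin{gathered}
\Big|\sum_t\xi_{t,jk}\Big|\le CU^2(w_j+w_k),\\
\Big|\sum_t\epsilon_{t,m}(U-Y_{t,j})\Big|\le Kw_j,\qquad U\Big|\sum_t\epsilon_{t,m}\Big|\le Kw_0 .
\end{gathered}
\end{equation}

\paragraph{Step 2: The basic inequality.}
Fix a row $m$ with support $S$, and let $\Delta$ be its estimation error. Put
\[
Q=\sum_t(\Delta^\top Y_t)^2,\quad W_0=w_0|\one^\top\Delta|,\quad W=\sum_{j=1}^Mw_j|\Delta_j|,\quad W_S=\sum_{j\in S}w_j|\Delta_j|.
\]
We have
\begin{equation}\label{eq:split}
\Delta^\top Y_t=U\one^\top\Delta-\sum_j\Delta_j(U-Y_{t,j}),
\end{equation}
so $|\sum_t\epsilon_{t,m}\Delta^\top Y_t|\le K(W_0+W)$. All rates generated by $\mathcal B$ are at least $1/\Lambda$. Writing $\operatorname{pen}$ for the penalty in \eqref{eq:est}, optimality and Taylor's theorem give
\[
\frac Q{2\Lambda}\le K(W_0+W)+\operatorname{pen}(A^*_{m\cdot})-\operatorname{pen}(\widehat A_{m\cdot}).
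\]
If $S$ is empty, the right side equals $-4KW$, so $\Delta=0$. Otherwise the triangle inequality gives
\begin{equation}\label{eq:basic}
\frac Q{2\Lambda}\le2KW_0-4KW+10KW_S .
\end{equation}

By \eqref{eq:scale}, $U\|\Delta\|_1\le2\Lambda$. At most $s$ rows are nonzero, so the total squared error is at most $4\Lambda^2s$. This proves the lemma if $\min_jn_j\le CL$. We may therefore assume that $T\ge n_j\ge L$ and $\bar n_j\ge n_j/2$ for all $j$.

Taking Euclidean norms over $t$ in \eqref{eq:split} gives
\[
U\sqrt T\,|\one^\top\Delta|\le\sqrt Q+U\sum_j\sqrt{n_j}\,|\Delta_j|.
\]
Hence $W_0\le\sqrt{2LQ}+\sqrt2\,W$, and $2KW_0\le Q/(4\Lambda)+8\Lambda K^2L+3KW$. Substituting in \eqref{eq:basic} yields
\begin{equation}\label{eq:basic2}
\frac Q{4\Lambda}+KW\le8\Lambda K^2L+10KW_S .
\end{equation}

\paragraph{Step 3: Curvature.}
We claim that $\Var(Y_{t,j}\mid\X_{t-1})\ge p_{t,j}/(4\Lambda)$. The variance of an integer variable is at least half the probability that two independent copies differ. If $p_{t,j}\le1/2$, this gives the lower bound $p_{t,j}(1-p_{t,j})\ge p_{t,j}/2$. If $p_{t,j}>1/2$, every atom of $Y_{t,j}$ has mass at most $\max(1/2,e^{-1/\Lambda})\le1-1/(2\Lambda)$, because a Poisson atom at a positive integer has mass at most $1/e$. The claim follows in both cases.

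Let $D=\sum_jn_j\Delta_j^2$. Conditional independence gives
\[
\sum_t\E[(\Delta^\top Y_t)^2\mid\X_{t-1}]\ge\frac1{4\Lambda}\sum_j\bar n_j\Delta_j^2\ge\frac D{8\Lambda}.
\]
By \eqref{eq:dev}, the left side differs from $Q$ by at most $2CU^2\|\Delta\|_1W$, which is at most $KW$ for large $C_0$. Thus $Q+KW\ge D/(8\Lambda)$. Also $W_S\le\sqrt{2|S|LD}$. Now \eqref{eq:basic2} gives
\[
\frac D{32\Lambda^2}\le8\Lambda K^2L+10K\sqrt{2|S|LD},
\]
so $D\le C\Lambda^8|S|L$. Divide by $\min_jn_j$ and sum over the rows. \qed

\subsection{Proof of Lemma \ref{lem:barrier}}

\paragraph{Step 1: Trimming the barrier.}
Let $\mathcal I=\{z:f(z)\le z-2\}$. This is a subinterval of $(x_-,x_+)$, possibly empty. By \eqref{eq:H} and \eqref{eq:scale}, $0\le H'\le4\log\Lambda$ on $[x_-,x_+]$. On $[x_-,x_+]\setminus\mathcal I$, we have $H'(z)\le2/(z-2)+2a$ whenever $z>3$. The integral of $H'$ over $[x_-,x_+]\setminus\mathcal I$ is therefore at most $C\log\Lambda$.

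If $\mathcal I$ is empty or has length less than $1$, then $V\le C\log\Lambda$ and the lemma is trivial. Otherwise write $\mathcal I=[z_0,z_1]$. Then $z_0>2$, and
\begin{equation}\label{eq:trim}
H(z_1-1)-H(z_0)\ge V-C\log\Lambda .
\end{equation}

\paragraph{Step 2: A convex Lyapunov function.}
Define
\[
g(z)=\frac{\Gamma(z)e^{-\nu z-f(z)}}{f(z)},\qquad\Psi(x)=\int_{\mathcal I}g(z)\,\mathbb I_{\{z\le x\}}\,dz .
\]
Convexity of $\log\Gamma$ gives $(\log\Gamma)'(z)\ge\log(z-1)$. On $\mathcal I$, we have $\log(z-1)\ge\log f(z)=\nu+az$. Hence
\[
(\log g)'(z)\ge a\big(z-f(z)-1\big)>0\qquad(z\in\mathcal I).
\]
So $\Psi$ is nondecreasing, is convex on $[0,z_1]$, and satisfies $\Psi(0)=0$. By Stirling's formula, $|\log g-H|\le C\log\Lambda$ on $\mathcal I$. With \eqref{eq:trim}, this gives
\begin{equation}\label{eq:top}
\Psi(z_1)\ge g(z_1-1)\ge\Lambda^{-C}e^Vg(z_0).
\end{equation}

\paragraph{Step 3: Drift.}
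Let $X\sim\Poi(f(x))$. For $z>0$, the probability that $X\ge z$ equals the probability that a Gamma variable of shape $\lceil z\rceil$ is at most $f(x)$. Lowering the shape to $z$ increases this probability, so
\[
\Prob(X\ge z)\le\int_{-\infty}^x\varphi(z,y)\,dy,\qquad\varphi(z,y)=\frac{af(y)^ze^{-f(y)}}{\Gamma(z)}.
\]
Therefore $\E\Psi(X)\le\int_{-\infty}^xJ(y)\,dy$, where $J(y)=\int_{\mathcal I}g(z)\varphi(z,y)\,dz$.

The exponential link gives the symmetry $e^{-\nu z}f(y)^z=e^{-\nu y}f(z)^y$. Using it, and extending the integral to $\mathbb R$, we get for $y\in\mathcal I$
\begin{align*}
J(y)&\le e^{-\nu y-f(y)}\int_{\mathbb R}af(z)^{y-1}e^{-f(z)}\,dz\\
&=e^{-\nu y-f(y)}\,\Gamma(y-1)=\frac{f(y)}{y-1}\,g(y)\le\Big(1-\frac1U\Big)g(y).
\end{align*}
For $y\le z_0\le z$, we have $\partial_y\log\varphi(z,y)=a(z-f(y))\ge2a$. Thus $\int_{-\infty}^{z_0}J\le J(z_0)/(2a)\le\Lambda g(z_0)$. Altogether,
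\begin{equation}\label{eq:drift}
\E\Psi(X)\le(1-1/U)\Psi(x)+\Lambda g(z_0)\qquad(0\le x\le z_1).
\end{equation}

\paragraph{Step 4: Transfer to the network.}
Let $\zeta\le\tau_+$ be the first time at which a node with an outgoing edge has a count of at least $z_1$. Put $u_t=\max_j\E[\Psi(X_{t,j});\,\zeta\ge t]$, so that $u_0=0$. On the event $\{\zeta>t\}$, \eqref{eq:dom}, \eqref{eq:drift} and Jensen's inequality give
\[
\E[\Psi(X_{t+1,m})\mid\X_t]\le(1-1/U)\sum_j\pi_{mj}\Psi(X_{t,j})+\Lambda g(z_0).
\]
Hence $u_{t+1}\le(1-1/U)u_t+\Lambda g(z_0)$, and $u_t\le\Lambda^2g(z_0)$ for all $t$. At most $s$ nodes have an outgoing edge. By \eqref{eq:top},
\[
\Prob(\zeta=t)\le su_t/\Psi(z_1)\le\Lambda^Cse^{-V}.
\]
Summing over $t$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:seed}}

Let $(x_t)$ be the counts of a seed. This Markov chain is stochastically monotone. It suffices to show that from $0$ it reaches $[U,\infty)$ within $\Lambda^C$ steps with probability at least $\Lambda^{-C}e^{-V}$. The pigeonhole principle then supplies a single time $k_0$, and monotonicity extends the bound to all starting states.

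\paragraph{Step 1: Moving with the drift.}
Let $\mathcal J=\{j_0,\dots,j_1\}\subset\{0,\dots,U-1\}$, and suppose that $f(x)\ge x$ on $\mathcal J$. We show that from any point of $\mathcal J$, the first exit is upward and occurs within $\Lambda^C$ steps, with probability at least $\Lambda^{-C}$.

Let $\zeta$ be the exit time and $Z_t=x_t-j_0+1$. Before time $\zeta$ we have $1\le Z_t\le U$. The next value has conditional mean at least $Z_t$ and conditional variance at least $1/\Lambda$. Hence for every $k\ge1$,
\[
\E Z_{k\wedge\zeta}\ge1,\qquad k\,\Prob(\zeta>k)\le\E(k\wedge\zeta)\le\Lambda\,\E Z_{k\wedge\zeta}^2 .
\]
All rates are at most $\Lambda$, so $\E Z_t^4\le C\Lambda^4$, and
\[
\E Z_{k\wedge\zeta}^2\le\Big(\sum_{t\le k}\E Z_t^4\Big)^{1/2}\le C\Lambda^2\sqrt k .
\]
Taking $k$ to be a large multiple of $\Lambda^8$ makes $U\,\Prob(\zeta>k)\le1/2$. At a downward exit, $Z_\zeta\le0$. If $E$ is the event of an upward exit by time $k$, we conclude that $\E[Z_{k\wedge\zeta};E]\ge1/2$. The Cauchy--Schwarz inequality gives $\Prob(E)\ge\Lambda^{-C}$.

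If instead $f(x)\le x$ on $\mathcal J$, the same proof with $Z_t=j_1+1-x_t$ applies to downward exits. In the runaway regime, $\mathcal J=\{0,\dots,U-1\}$ proves the lemma.

\paragraph{Step 2: Moving against the drift.}
In the bistable regime, let $\mathcal J_1,\mathcal J_2,\mathcal J_3$ be the sets of integers in $[0,x_-]$, $(x_-,x_+)$ and $[x_+,U)$. Step 1 moves the chain upward out of $\mathcal J_1$ and $\mathcal J_3$. It remains to cross $\mathcal J_2$, when this set is nonempty.

Let $P$ be the transition kernel, and put $\Pi(x)=e^{\nu x+f(x)}/x!$. For integers $0\le x,y<U$,
\[
\Pi(x)P(x,y)=\frac{e^{\nu(x+y)+axy}}{x!\,y!}=\Pi(y)P(y,x),\qquad|\log\Pi(x)+H(x)|\le C\log\Lambda .
\]
Let $y=\max\mathcal J_2$. By Step 1 and the pigeonhole principle, there are $x\in\mathcal J_1$ and $1\le k\le\Lambda^C$ such that the paths of length $k$ from $y$ to $x$ that stay below $U$ have total probability at least $\Lambda^{-C}$. Reversing these paths gives
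\[
\Prob(x_k=y\mid x_0=x)\ge\Lambda^{-C}e^{H(x)-H(y)}\ge\Lambda^{-C}e^{-V}.
\]
For every possible rate, the Poisson mass at $y+1$ is at least $\Lambda^{-2}$ times the mass at $y$. The same lower bound, with a larger $C$, therefore holds for the event $\{x_k\ge y+1\}$. By monotonicity, it holds from every starting point in $\mathcal J_2$. The strong Markov property combines the three stages. \qed

\subsection{Proof of Lemma \ref{lem:network}}

\paragraph{Step 1: Simple cases.}
If $\kappa\ge\Lambda^{-C}$, take two isolated nodes, for which $n_1+n_2\le2T\le\Lambda^CN$. By \eqref{eq:q2}, this covers the unsaturated regime.

In the runaway regime, take two seeds. By Lemma \ref{lem:seed}, each excursion of a seed below $U$ has conditional expected length at most $k_0/\theta\le\Lambda^C$. One excursion starts at time $0$, and one starts at each later time with probability at most $\kappa$. Hence $\E n_j\le\Lambda^C(1+\kappa T)$.

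Now consider the bistable regime. Put $U'=U-\sqrt U$ and $\kappa'=q(f(U'))$. Assumption \ref{as:margin} gives $a\sqrt U\le\delta/3$, so $f(U')\ge Ue^{2\delta/3}$ and $aU\le R$. If $aUR\kappa'>1$, then \eqref{eq:q2} gives
\[
U\chi(2\delta/3)\le2\log R\le2U(1+\delta).
\]
This forces $\delta\le C$, and hence $U\chi(\delta)\le CU\chi(2\delta/3)\le C\log\Lambda$. By \eqref{eq:q2} again, $\kappa\ge\Lambda^{-C}$, which is the case already treated. We may therefore assume
\begin{equation}\label{eq:clean}
aUR\kappa'\le1 .
\end{equation}

\paragraph{Step 2: Cells.}
A \emph{cell} is a group of $B$ nodes with identical rows, where $B$ is chosen in Step 5. A \emph{unit} is a seed or a cell. Its \emph{value} is the average clipped count of its nodes, and it is \emph{on} if its value is at least $U'$.

The \emph{input} of a cell is a fixed convex combination $x$ of the previous values of at most two units, and its nodes have rate $f(x)$. This uses at most $2B^2$ nonnegative edges, with row sums equal to $a$. Given the past, the expected value of the cell is
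\[
F(x)=\E\min\{\Poi(f(x)),U\}\ge\min\{f(x),U\}-\sqrt U/2 .
\]
The inequality holds by monotonicity, since $\E\min(X,\mu)=\mu-\frac12\E|X-\mu|\ge\mu-\frac12\sqrt\mu$ for $X\sim\Poi(\mu)$.

We say that the cell \emph{fails} if its value is below $F(x)-\Lambda^{-2}$. By Hoeffding's inequality, this has conditional probability at most $\exp(-2B/\Lambda^6)$. A cell that does not fail has value at least $\min\{f(x),U\}-\sqrt U$. Put $D=\gamma/a+2\sqrt U$. Such a cell obeys two rules.
\begin{enumerate}
\item[(i)] If $x\ge U'-D$, the cell is on. Indeed $U-x\le\delta/a$ by Assumption \ref{as:margin}, so $f(x)\ge U$.
\item[(ii)] If $x\ge y+D$, its value is at least $\min\{y+\sqrt U,U'\}$. Indeed $f(x)\ge x-\gamma/a\ge y+2\sqrt U$.
\end{enumerate}

\paragraph{Step 3: An OR gate.}
Let $r=\lceil\sqrt U\rceil$ and $y_i=\min\{i\sqrt U,U'\}$. Put $\beta_i=\min\{1,D/(U'-y_i)\}$, with $\beta_i=1$ if $y_i=U'$. A gate has two input units $P_0,Q_0$ and $r$ layers of two cells $P_i,Q_i$. The cells $P_{i+1}$ and $Q_{i+1}$ have inputs
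\[
(1-\beta_i)P_i+\beta_iQ_i\qquad\text{and}\qquad(1-\beta_i)Q_i+\beta_iP_i,
\]
respectively. The output is $P_r$.

Suppose that $P_i$ is on and $Q_i$ has value at least $y_i$. The first input is then at least $U'-D$, and the second is at least $\min\{y_i+D,U'\}$. If neither cell fails, (i) and (ii) show that one step later $P_{i+1}$ is on and $Q_{i+1}$ has value at least $y_{i+1}$. The same holds with $P$ and $Q$ exchanged. We have $y_0=0$ and $y_r=U'$. So if either input unit is on at time $t$, and no cell fails during the next $r$ steps, the output is on at time $t+r$.

\paragraph{Step 4: The network.}
Let $2^k$ be the largest power of two not exceeding $\min\{s/(16rB^2),e^V\}$. The network consists of:
\begin{itemize}
\item $2^k$ seeds, combined by a complete binary tree of gates of depth $k$;
\item a \emph{latch}, which is a gate whose inputs are the root of the tree and its own output;
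\item a \emph{final cell}, whose input is the output of the latch;
\item nodes $1$ and $2$, each with weight $a/B$ on every node of the final cell.
\end{itemize}
There are at most $4rB^22^k+2^k+B^2+2B\le8rB^22^k\le s/2$ edges. Every node has an incoming edge, so there are at most $s/2$ nodes. Also $k\le2V\le2\Lambda^2$.

\paragraph{Step 5: The latch switches on and stays on.}
Fix $t\ge1$, and put $t_l=t-(k+lk_0)r$. Let $\ell(t)$ be the largest integer $1\le l\le\lceil R/\theta\rceil$ with $t_l\ge k_0$, or $0$ if there is none. Suppose that some seed is clipped at a time $t_l$ with $1\le l\le\ell(t)$, and that no cell fails between then and time $t$. By Step 3, the root is on at time $t-lk_0r$. The latch is then on every $r$ steps afterwards, and in particular at time $t$.

The seeds are independent, and the times $t_l$ are at least $k_0$ apart. By Lemma \ref{lem:seed}, the probability that no seed is clipped at any of these times is at most $\exp(-2^k\theta\ell(t))$.

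There are at most $\Lambda^Ce^V$ cells, and the relevant window, including time $t+1$, has length at most $\Lambda^Ce^V$. Neither bound depends on $B$ or $t$. Since $V\le\Lambda^2$, we can choose $B\le\Lambda^C$ so that the probability of any failure in this window is at most $e^{-R}\le\kappa$. We then choose $C_1$ so that $\Lambda^{C_1}\ge16rB^2$, which makes $k\ge0$ well defined.

\paragraph{Step 6: The output nodes.}
Suppose that the latch is on at time $t$, and that the final cell does not fail at time $t+1$. Its value is then at least $U-U\kappa'-\Lambda^{-2}$. By \eqref{eq:clean} and $aR\le\Lambda^2$, the rates of nodes $1$ and $2$ at time $t+2$ are at least
\[
R\exp\big(-a(U\kappa'+\Lambda^{-2})\big)\ge R-2 .
\]
With \eqref{eq:q1}, this gives for $j=1,2$
\[
\Prob(X_{t+2,j}<U)\le\exp(-2^k\theta\ell(t))+(1+e^2)\kappa .
\]
If $\ell(t)=\lceil R/\theta\rceil$, the first term is at most $e^{-R}\le\kappa$. Each smaller value of $\ell(t)$ occurs for at most $\Lambda^C$ values of $t$. Summing over $t$, we obtain
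\[
\E n_j\le\Lambda^C\Big(1+\frac1{2^k\theta}\Big)+C\kappa T\le\Lambda^C\Big(1+\frac{e^V}s+\kappa T\Big).
\]
Since also $n_j\le T$, we conclude that $\E n_j\le\Lambda^CN$. \qed

\subsection{Proof of Theorem \ref{thm:scaling}}

If $\bar\delta>\gamma$, Assumption \ref{as:margin} holds for large $n$, because $a\sqrt U\to0$. Also $s\ge\Lambda^{C_1}$ for large $n$. Part (a) follows from Theorems \ref{thm:upper} and \ref{thm:lower}.

For part (b), take $y=n$ in Theorem \ref{thm:gap}. Let $\bar f(w)=e^{w-1-\gamma}$, so that $f(nw)=n\bar f(w)$. Then
\[
\frac{\varrho}{\sqrt{2n}}\to\min\Big\{\sqrt{\chi(-\gamma)}-\sqrt{u\chi(\bar\delta)},\ \ \sqrt{h(u,\bar f(1))}-\sqrt{h(1,\bar f(u))}\Big\}.
\]
Direct expansion gives $h(z,f(x))-h(x,f(z))=H(z)-H(x)$. By \eqref{eq:H}, the limit is therefore positive exactly when
\begin{equation}\label{eq:two}
u\chi(\bar\delta)<\chi(-\gamma)\qquad\text{and}\qquad\int_1^u\Big(\log\frac w{\bar f(w)}+w-\bar f(w)\Big)\,dw>0 .
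\end{equation}
Both inequalities hold at $u=w_+$, where $\bar\delta=0$, and both become harder as $u$ increases from $w_+$. They therefore hold exactly on an interval $0\le\bar\delta<\delta_1(\gamma)$. Put $\delta_0=\min(\delta_1,\gamma)$.

Let $\bar\delta<\delta_0$ and $\sigma<\lim\varrho^2/(8n)$. Theorem \ref{thm:gap} with $\eta=1/8$ gives $\mathcal E\le\Lambda^CsL/T$ for large $n$. The argument of Section \ref{sec:assouad}, with two isolated nodes and $N_0=2T$, gives $\mathcal E\ge\Lambda^{-C}s/T$. So the limit in the theorem equals $\tau$.

Finally, fix $0<\beta<1$ and let $\gamma\to0$ with $\bar\delta=\beta\gamma$. Then $(u-1)^2\sim2(1+\beta)\gamma$. The ratio of the two sides of the first inequality in \eqref{eq:two} tends to $\beta^2<1$. The integrand in the second is $2\gamma-(w-1)^2+O(\gamma^{3/2})$, so the integral equals
\[
(u-1)\gamma\Big(2-\tfrac23(1+\beta)+o(1)\Big)>0 .
\]
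Hence $\delta_0(\gamma)>\beta\gamma$ for small $\gamma$, and $\delta_0(\gamma)/\gamma\to1$. \qed

\subsection{Supplemental Theorems}

\begin{lemma}[A standard martingale bound]\label{lem:mart}
Let $(Z_t)_{t=1}^T$ be adapted to $(\mathcal G_t)$, and let $v_t\in[0,1]$ be $\mathcal G_{t-1}$-measurable. Suppose that $\E[e^{\lambda Z_t}\mid\mathcal G_{t-1}]\le e^{\lambda^2v_t}$ for $|\lambda|\le1$. Then for $x>0$, with probability at least $1-2(T+1)e^{-x}$,
\[
\Big|\sum_tZ_t\Big|\le2\sqrt{x\Big(x+1+\sum_tv_t\Big)} .
\]
\end{lemma}

\paragraph{Proof}
For $k=0,\dots,T$ and $\lambda=\pm\sqrt{x/(x+k)}$, Markov's inequality for the exponential supermartingale shows that $\lambda\sum_tZ_t\le x+\lambda^2\sum_tv_t$ except with probability $e^{-x}$. Take a union bound and use $k=\lceil\sum_tv_t\rceil$. \qed

\begin{theorem}[Poisson limit of the theorem in \cite{SZ}; see also \cite{HT}]\label{thm:SZ}
For $\mu>0$ and every integer $k\ge1$,
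\[
\Prob(\Poi(\mu)\le k)\ge\Phi\Big(\sign(k-\mu)\sqrt{2h(k,\mu)}\Big).
\]
\end{theorem}

\begin{theorem}[Gaussian isoperimetry \cite{Borell}]\label{thm:iso}
If a Borel set $E\subset\mathbb R^d$ has standard Gaussian measure $\Phi(z)$, then for $r>0$ its open Euclidean $r$-neighborhood has measure at least $\Phi(z+r)$.
\end{theorem}

\end{document}
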